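# Optimal Encodings in 0/1 Programming: The Most Vertices for a Given Number of Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest number of vertices of a $d$-dimensional 0/1 polytope with $N$ facets, for $d<N\le 2d$. It is attained precisely by the products of $N-d$ simplices of nearly equal dimensions. The same bound holds for the feasible 0/1 points of any formulation with $N$ inequalities whose relaxation projects into the unit cube, even with auxiliary variables and without integrality. Together with a construction, this determines the least number of facets of a $d$-dimensional 0/1 polytope with exactly $\kappa$ vertices, up to an additive $O(\sqrt{\log\kappa})$, for all feasible $d$ and $\kappa$. We also show that, in the cube of lowest dimension $n$, almost every $\kappa$ requires $\Omega(n^{1/3})$ cropping inequalities in an integral description, however they overlap.

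*Key words and phrases.* 0/1 polytope, upper bound theorem, extended formulation, binary encoding.

## Introduction

The reader will need only standard facts about polyhedra, linear programming duality and total unimodularity (see [14]). Logarithms are to base 2 unless another base is shown.

Suppose that an integer program must distinguish $\kappa$ configurations. We may represent them by any $\kappa$ distinct 0/1 vectors, and we would like their convex hull to have a short description. Coppersmith and Lee [4] posed this problem for the cube of lowest dimension $n=\lceil\log\kappa\rceil$. They solved it for descriptions by "cropping" inequalities that cut off disjoint parts of the cube.

Gillmann and Kaibel [6] studied the unrestricted version. Let $g(d,\kappa)$ be the least number of facets of a $d$-dimensional 0/1 polytope with exactly $\kappa$ vertices. Using lexicographic initial segments, they proved $g(d,\kappa)\le 3d$ and $g(d,\kappa)\le d+2\log\kappa$. This settles the asymptotics when $\log\kappa=o(d)$. It leaves open the range relevant to encoding, where $d$ is proportional to $\log\kappa$.

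The missing ingredient is a sharp bound on the number of vertices that $N$ inequalities can produce. McMullen's Upper Bound Theorem [11] provides one for general polytopes, but it can be exponentially too large for 0/1 polytopes. For $N=3d/2$ it allows $2^{d-o(d)}$ vertices, whereas the true maximum turns out to be $3^{d/2}$.

Our main result, Theorem 2.4, is the exact bound for 0/1 polytopes. When $d<N\le 2d$, the unique maximizer, up to affine isomorphism, is the product of $N-d$ simplices of nearly equal dimensions. At $N=2d$ this is the cube, which no larger $N$ can beat. The bound survives auxiliary variables and fractional vertices, as long as the relaxation projects into the cube and all inequalities, including bounds on variables, are counted. In particular, $N$ inequalities never encode more than $3^{N/3}$ configurations. For comparison, counting faces of an extended formulation gives $2^N$ (see [7]). The theorem also contains the fact that the $d$-cube has extension complexity $2d$ [5].

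Theorem 3.4 shows that asking for exactly $\kappa$ vertices, with integrality and no auxiliary variables, costs only $O(\sqrt{\log\kappa})$ further inequalities. So $g(d,\kappa)$ is determined asymptotically throughout its range. Its minimum over $d$ is $3\log_3\kappa+O(\sqrt{\log\kappa})$, attained by an encoding that is essentially ternary.

Finally, we return to the setting of [4] and drop the disjointness condition. Theorem 4.3 shows that an integral description by cropping inequalities still needs $\Omega(n^{1/3})$ of them for almost every $\kappa$.

## 1. The Problem

Let $H_n:=[0,1]^n$. A *formulation* of *size* $N$ consists of:

(*i*) a polyhedron $Q$, given by $N$ inequalities and any number of equations, in any number of real variables;

(*ii*) an affine map $\varphi$ with $\varphi(Q)\subseteq H_n$.

Its *code* is $\varphi(Q)\cap\{0,1\}^n$. For a mixed 0/1 program, $Q$ is the linear relaxation, $\varphi$ is the projection onto the 0/1 variables, and the code is the set of their feasible values. A 0/1 polytope with $N$ facets is a formulation of size $N$ whose code is its vertex set.

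The *dimension* of a set is that of its affine hull. A $d$-dimensional set of 0/1 points has at most $2^d$ elements, because some $d$ coordinates parametrize its affine hull. For a polytope $P$, we write $|P|$ for its number of vertices.

Let $\Delta_j:=\{x\in\mathbb R^{j+1}_+:\sum_i x_i=1\}$, and identify $\Delta_1$ with $[0,1]$. A product of $r$ simplices of positive dimensions summing to $d$ is a 0/1 polytope with $d+r$ facets. It has the most vertices exactly when those dimensions differ by at most one. Call this product $\Pi(d,r)$. For $1\le r\le d$, write $d+r=hr+e$ with $0\le e<r$. Then

$$M(d,r):=|\Pi(d,r)|=h^{r-e}(h+1)^e .$$

For example, $M(6,r)=7,16,27,36,48,64$ for $r=1,\dots,6$.

For $j\ge2$, *splitting* a factor $\Delta_j$ means replacing it by $\Delta_{j-1}\times\Delta_1$. This preserves the dimension and increases the number of vertices. Hence $M(d,r)$ increases with $r$, from $d+1$ to $2^d$. For $d+1\le\kappa\le2^d$, put

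$$r(d,\kappa):=\min\{r: M(d,r)\ge\kappa\}.$$

We will see that $d+r(d,\kappa)$ inequalities are necessary, and nearly sufficient, for a $d$-dimensional code with $\kappa$ points.

## 2. The Bound

Fix a formulation of size $N$ and a nonempty subset $S$ of its code, of dimension $d$. By adding equations, we may assume that $\varphi(Q)\subseteq\operatorname{aff}S$. Let $s_1,\dots,s_N$ be the slacks of the inequalities, and regard the coordinates $x_i$ of $\varphi$ as functions on $Q$.

If $x_i$ is not constant on $S$, then both $x_i$ and $1-x_i$ have minimum $0$ on $Q$. By linear programming duality, there are nonempty index sets $Z_i,Z_i'$ and positive multipliers such that, on $Q$,

$$x_i=\sum_{a\in Z_i}\beta_{ia}s_a,\qquad 1-x_i=\sum_{a\in Z'_i}\beta'_{ia}s_a. \tag{2.1}$$

Call a family of sets *exclusive* if, for any two distinct members $A$ and $B$, there are $a\in A$ and $b\in B$ that lie in no common member.

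**Lemma 2.1.** *There is an exclusive family of $|S|$ subsets of $\{1,\dots,N\}$, each of size at most $N-d$. Its members are the supports of the slack vectors of suitable preimages of the points of $S$.*

*Proof.* The slack vectors of the points of $Q$ form a polyhedron $Q'=L\cap\mathbb R^N_+$, where $L=\operatorname{aff}Q'$. By (2.1), $\varphi$ factors through an affine map on $Q'$, so $\dim L\ge d$.

Each $v\in S$ is a vertex of $H_n$. Its preimage in $Q'$ is therefore a nonempty face, which contains a vertex of $Q'$. That vertex has at least $\dim L$ zero coordinates. Let $A_v$ be its support.

Let $u,v\in S$ be distinct, say with $u_i=1$ and $v_i=0$. By (2.1), there are $a\in A_u\cap Z_i$ and $b\in A_v\cap Z'_i$. No $A_w$ contains both: $w_i=0$ forces $s_a=0$, and $w_i=1$ forces $s_b=0$. In particular, $A_u\ne A_v$. □

The next lemma is close to the bounds of Moon and Moser [12] and Byskov [2] on maximal independent sets. We prove it by Zykov's symmetrization [15].

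**Lemma 2.2.** *Let $r\ge1$ and $N\ge3r$. An exclusive family of subsets of $\{1,\dots,N\}$, each of size at most $r$, has at most $M(N-r,r)$ members. If equality holds, then every member has size $r$.*

*Proof.* Let $\mathcal F$ be any such family of maximum cardinality, and let $\deg a$ count the members containing $a$. Write $a\sim b$ if $a=b$ or no member contains both. We claim that $\sim$ is an equivalence relation.

Fix $b$ and a set $T\not\ni b$ with $a\sim b$ for all $a\in T$. Form $\mathcal F'$ by deleting all members that meet $T$, and then adding $(A\setminus\{b\})\cup\{a\}$ for every member $A\ni b$ and every $a\in T$. Each member of $\mathcal F'$ contains at most one element of $T\cup\{b\}$, and collapsing $T$ onto $b$ maps it to a member of $\mathcal F$.

If two members of $\mathcal F'$ have different images, a pair witnessing exclusivity for the images lifts to such a pair for them. If two distinct members have the same image, they contain different elements of $T\cup\{b\}$, and these form such a pair. So $\mathcal F'$ is exclusive. By maximality, at least $|T|\deg b$ members of $\mathcal F$ meet $T$.

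Taking $T=\{a\}$ and using symmetry, we get $\deg a=\deg b$ whenever $a\sim b$. Taking $T=\{a,c\}$, we then see that $a\sim b\sim c$ implies $a\sim c$. This proves the claim.

Each member of $\mathcal F$ meets each class at most once. Choose one element from each class, uniformly and independently, to get a set $X$. By exclusivity, $X$ contains at most one member. Hence

$$\sum_{A\in\mathcal F}\Pr(A\subseteq X)\le1. \tag{2.2}$$

Put $h:=\lfloor N/r\rfloor\ge3$, $\alpha:=(h+1)/h$ and $\gamma:=h\alpha^{-h}$. Since $\alpha^h<3$, we have $\gamma>1$. The convex function $\gamma\alpha^t$ equals $t$ at $t=h$ and at $t=h+1$. So $t\le\gamma\alpha^t$ for every integer $t$, and $M(N-r,r)=\gamma^r\alpha^N$.

Now $1/\Pr(A\subseteq X)$ is the product of the sizes of the $|A|$ classes that meet $A$. It is therefore at most $\gamma^{|A|}\alpha^N\le M(N-r,r)$, and the last inequality is strict if $|A|<r$. Both assertions follow from (2.2). □

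For $N<3r$, the sizes of the supports no longer give enough information, and we must use the dimension directly.

**Lemma 2.3.** *We have*

$$|S|\le B(d,N):=(9/8)^d(4/3)^N .$$

*If $Q=\operatorname{conv}S$, $\varphi$ is the identity, and equality holds, then each point of $S$ is tight for exactly $d$ of the inequalities.*

*Proof.* We use induction on $d$. For $d=0$ the bound is clear, and equality means $N=0$.

Let $x_i$ be nonconstant on $S$. Complementing it if necessary, assume $|Z_i|\le|Z_i'|$. Split $S$ into $S_i^0$ and $S_i^1$ according to the value of $x_i$. Each part has dimension at most $d-1$.

On $Q\cap\{x_i=0\}$, the slacks in $Z_i$ vanish. If $|Z'_i|=1$, then the slack in $Z'_i$ is a positive constant there. An inequality with constant slack can be replaced by an equation. The same holds for $x_i=1$, with $Z_i$ and $Z_i'$ interchanged. Each lost dimension multiplies $B$ by $8/9$, and each lost inequality multiplies it by $3/4$. Induction gives the following bounds.

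| Case | Sizes of $Z_i,\ Z_i'$ | Inequalities lost for $S_i^0,\ S_i^1$ | Bound on $\lvert S\rvert/B(d,N)$ |
|---|---|---|---|
| 1 | $1,\ 1$ | $2,\ 2$ | $1/2+1/2$ |
| 2 | $\ge2,\ \ge2$ | $\ge2,\ \ge2$ | $1/2+1/2$ |
| 3 | $1,\ \ge3$ | $1,\ \ge4$ | $2/3+9/32$ |
| 4 | $1,\ 2$, with $\dim S_i^1\le d-2$ | $1,\ 3$ | $2/3+1/3$ |

Choose $d$ coordinates that parametrize $\operatorname{aff}S$, say $x_1,\dots,x_d$. If one of them falls under Cases 1–4, the bound follows. Otherwise, for every $i\le d$, we have $Z_i=\{a_i\}$, $|Z'_i|=2$ and $\dim S_i^1=d-1$.

The $a_i$ are distinct, since no two of these coordinates are proportional. Also $a_i\notin Z'_i$, since $s_{a_i}>0$ when $x_i=1$. If $a_i\in Z'_j$ for some $j\le d$ with $j\ne i$, then $x_j=1$ forces $x_i=0$, contradicting $\dim S^1_j=d-1$. So the $d$ linearly independent functions $1-x_1,\dots,1-x_d$ lie in the span of the other $N-d$ slacks. Hence $N\ge2d$, and $B(d,N)\ge2^d\ge|S|$.

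Now suppose that $Q=\operatorname{conv}S$ and equality holds. Since $B$ increases strictly with $N$, the description has minimum size, so its inequalities define distinct facets. A face that lies in two facets has dimension at most $d-2$. Thus every nonconstant coordinate falls under one of the four cases, and the bound in Case 2 improves to $4/9+4/9$.

Only Cases 1 and 4 remain. In either one, $S_i^0$ and $S_i^1$ both attain equality, with dimensions $d-|Z_i|$ and $d-|Z'_i|$. By induction, a point of $S_i^0$ is tight for exactly $d-|Z_i|$ of the retained inequalities. Among those replaced by equations, it is tight exactly for the ones in $Z_i$. The total is $d$, and the same argument applies to $S_i^1$. □

**Theorem 2.4.** *Suppose that a formulation of size $N$ has a code $S$ of dimension $d\ge1$.*

(1) *We have $N>d$. If $N\le2d$, then $|S|\le M(d,N-d)$.*

(2) *In all cases, $|S|\le3^{N/3}$.*

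(3) *A $d$-dimensional 0/1 polytope with $N\le2d$ facets has $M(d,N-d)$ vertices if and only if it is affinely isomorphic to $\Pi(d,N-d)$.*

*Proof.* Put $r:=N-d$. An exclusive family with at least two members has no empty member, so Lemma 2.1 gives $r\ge1$. If $N\ge3r$, then (1) follows from Lemmas 2.1 and 2.2. If $2r\le N<3r$, it follows from Lemma 2.3, because

$$M(d,r)=2^{3r-N}3^{N-2r}=B(d,N).$$

Every positive integer $t$ satisfies $t\le3^{t/3}$, so (1) gives (2) when $N\le2d$. For $N>2d$, we have $|S|\le2^{N/2}\le3^{N/3}$.

For (3), the equality statements of Lemmas 2.2 and 2.3 show that every vertex of an extremal polytope lies on exactly $d$ facets. That is, the polytope is simple. After projecting onto $d$ suitable coordinates, it is a full-dimensional simple 0/1 polytope. Kaibel and Wolff [8] proved that every such polytope is a Cartesian product of simplices. There must be $N-d$ factors, and their dimensions must differ by at most one. The converse is immediate. □

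For instance, Lemma 2.3 shows that a code containing more than half of the vertices of $H_n$ needs at least $2n-2$ inequalities. A code containing more than three quarters needs at least $2n$.

## 3. The Solution

We now cut a product of simplices $\Pi$ down to a prescribed number of vertices. For a nonempty proper face $F$ of $\Pi$, let $\ell_F$ be the sum of the coordinates that vanish on $F$. The *cropping inequality*

$$\ell_F\ge1$$

cuts off exactly those vertices of $\Pi$ that lie in $F$. When $\Pi$ is a cube, $\ell_F$ is a sum of terms $x_j$ and $1-x_j$, and this is the inequality of [4, 10].

Each face is a product of faces of the factors. Call two faces *separated* if their projections are disjoint in at least two factors. In that case $\ell_F+\ell_{F'}\ge2$ on $\Pi$. Call them *nested* if, in every factor, one of the two projections contains the other. The direction of containment may vary with the factor.

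For pairwise separated faces of a cube, the following is the integrality principle used in [4].

**Lemma 3.1.** *Suppose that, in a family of nonempty proper faces of $\Pi$, any two are separated or nested, and among any three some two are separated. Then cropping all of them leaves a polytope with only integer vertices.*

*Proof.* Let $x$ be a vertex of the cropped polytope, lying in the relative interior of a face $G$ of $\Pi$. Choose a minimal set of tight equations $\ell_F=1$ that determine $x$ within $\operatorname{aff}G$.

If two of the chosen faces were separated, then the valid inequality $\ell_F+\ell_{F'}\ge2$ would be tight at $x$, and hence on all of $\operatorname{aff}G$. One of the two equations would then be redundant. So at most two faces are chosen, and if there are two, they are nested.

It suffices to show that the rows of the equations defining the factors, together with these rows $\ell_F,\ell_{F'}$, form a totally unimodular matrix. By Ghouila-Houri's criterion [14], we must sign any subset of the rows so that their sum has entries in $\{0,\pm1\}$. Give $\ell_F$ the sign $+$ and $\ell_{F'}$ the sign $-$, if they are present. On the coordinates of one factor, their signed sum has all entries in $\{0,1\}$ or all in $\{0,-1\}$. Give the row of that factor the sign $-$ in the first case and $+$ in the second. □

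We also use the "binary breakups" of Coppersmith and Lee.

**Lemma 3.2** ([4, Lemma 2.1])**.** *For every integer $c$ with $0\le c\le2^{p-2}$, there are pairwise separated faces of $H_p$, one with $2^i$ vertices for each term $2^i$ in the binary expansion of $c$.*

A binary breakup spends up to one inequality per bit. We do better by storing $q^2$ bits in the pairwise intersections of $2q$ faces. Chandran, Gajjala and Meel [3] used that idea to build Boolean formulas with a prescribed number of solutions. Here it must be carried out inside a given product of simplices, while preserving integrality.

**PROCEDURE 1**

We are given $q\ge2$, $m:=5q+5$, a product of simplices $\Pi=H_m\times\Pi'$ with $|\Pi'|\le2^{q(q-1)}$, and an integer $k$ with $0\le k\le|\Pi|/3$. We select faces that together contain exactly $k$ vertices.

The first five coordinates of $H_m$ form the *address*. Every selected face will have a fixed address, chosen among the 16 strings of even weight. Faces with different addresses are then separated. Divide the other coordinates of $H_m$ into five groups $u,v,z,y,y'$, each indexed by $0,\dots,q-1$.

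**Step 1.** Fix a chain of faces of $\Pi'$, from a vertex up to $\Pi'$, each a facet of the next. The number of vertices at most doubles at each step. Let $\Phi$ be the first face in the chain with $k\le2^m|\Phi|/3$. If $|\Phi|=1$, put $c:=k$ and go to Step 4. Otherwise, $k>2^m|\Phi|/6$.

For $0\le j\le q$, let $\Phi_j$ be the last face in the chain with $\Phi_j\subseteq\Phi$ and $|\Phi_j|\le2^{j(q-1)}$. Either $\Phi_j=\Phi$ or $|\Phi_j|>2^{j(q-1)-1}$. Hence $|\Phi_{j+1}|\le2^q|\Phi_j|$ for $j<q$, while $|\Phi_0|=1$ and $\Phi_q=\Phi$. By repeated division with remainder, every integer $f$ with $0\le f<|\Phi|$ can be written as

$$f=\sum_{i,j=0}^{q-1}\epsilon_{ij}\,2^i\,|\Phi_j|,\qquad \epsilon_{ij}\in\{0,1\}. \tag{3.1}$$

**Step 2.** For a 0/1 matrix $(\epsilon_{ij})$, define the following faces with address $00000$, for $0\le i,j<q$. Unmentioned coordinates are free.

- On $L_i$, the vector $u$ is the $i$th unit vector, $y_i=0$, $z_i=\dots=z_{q-1}=0$, and the $\Pi'$-component lies in $\Phi$.
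- On $R_j$, the vector $v$ is the $j$th unit vector and the $\Pi'$-component lies in $\Phi_j$. Moreover, for each $i$, we set $y_i=0$ if $\epsilon_{ij}=0$, and $y'_i=0$ if $\epsilon_{ij}=1$.

The $L_i$ are pairwise separated, as are the $R_j$, and each pair $L_i,R_j$ is nested. The sizes $|L_i|$ and $|R_j|$ do not depend on $\epsilon$, while

$$|L_i\cap R_j|=2^{\,i+q-\epsilon_{ij}}|\Phi_j|.$$

So the number of vertices in the union of these faces is

$$k_0+2^{q-1}\sum_{i,j}\epsilon_{ij}\,2^i\,|\Phi_j|,$$

where $k_0$ is the number for $\epsilon=0$. Since only one address is used, $k_0\le2^{m-5}|\Phi|<k$. Write

$$k-k_0=c\,|\Phi|+2^{q-1}f+f_0$$

with nonnegative integers $c,f,f_0$ satisfying $f<|\Phi|$ and $f_0<2^{q-1}$. Choose $\epsilon$ by (3.1), and select all $L_i$ and $R_j$.

**Step 3.** At a second address, apply Lemma 3.2 to $f_0$ in $H_{5q}$. Select the products of the resulting faces with the vertex $\Phi_0$.

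**Step 4.** Since $c\le2^m/3$, we can write

$$c=c_12^{5q}+c_22^{5q-1}+c_32^{5q-2}+c_4,$$

with $0\le c_1\le10$, $c_2,c_3\in\{0,1\}$ and $0\le c_4<2^{5q-2}$. Take $c_1$ copies of $H_{5q}$, $c_2$ facets of it and $c_3$ faces of codimension two, each at a fresh address. At one more address, apply Lemma 3.2 to $c_4$. Select the products of all these faces with $\Phi$.

At most 15 addresses are used in all, so the procedure can be carried out.

**Lemma 3.3.** *Cropping the faces selected by* PROCEDURE 1 *takes at most $8q+9$ inequalities. It leaves a 0/1 polytope with $|\Pi|-k$ vertices and the same dimension as $\Pi$.*

*Proof.* Steps 2, 3 and 4 select at most $2q$, $q-1$ and $5q+10$ faces, which together contain exactly $k$ vertices. Lemma 3.1 gives integrality. Every vertex whose address has odd weight survives. The odd strings of length five affinely span $\mathbb R^5$, so the dimension is unchanged. □

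**Theorem 3.4.** *For all $d\ge1$ and $d+1\le\kappa\le2^d$,*

$$d+r(d,\kappa)\ \le\ g(d,\kappa)\ \le\ d+r(d,\kappa)+13\sqrt{\log\kappa}+40 .$$

*The lower bound holds for the size of every formulation whose code has dimension $d$ and at least $\kappa$ points.*

*Proof.* The lower bound follows from Theorem 2.4(1). For the upper bound, put $r:=r(d,\kappa)$, $q:=\lceil\sqrt{\log\kappa}\,\rceil+1$, $m:=5q+5$ and $p:=\min(d,m+1)$. We show that $g(d,\kappa)\le d+r+13q+14$, which suffices.

A pyramid over a 0/1 polytope of positive dimension can be realized as a 0/1 polytope. Its dimension, number of vertices and number of facets are each larger by one.

**Case 1:** $\kappa\le2^p+d-p$. Then $\kappa':=\kappa-(d-p)$ satisfies $p+1\le\kappa'\le2^p$. By [6, Theorem 6], $g(p,\kappa')\le3p$ for every such pair. Taking $d-p$ pyramids gives $g(d,\kappa)\le d+2p\le d+10q+12$.

**Case 2:** $\kappa>2^p+d-p$. Then $p=m+1<d$. For a product of simplices $\Pi$ of dimension at most $d$, put

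$$w(\Pi):=|\Pi|+d-\dim\Pi.$$

Starting with $\Pi(d,r)$, split at most $m$ times to obtain a product $H_m\times\Pi'$. It has dimension $d$, at most $r+m$ factors, and $w\ge\kappa$.

Now shrink $\Pi'$ step by step until it is a segment. If it has a factor $\Delta_j$ with $j\ge2$, replace that factor by $\Delta_{j-1}$. Otherwise, replace two segments by one triangle. Each step decreases the number of vertices, by at most one third, and increases neither the dimension nor the number of factors. The final product is $H_{m+1}$, for which $w<\kappa$.

So some product $\Pi=H_m\times\Pi'$ in this sequence has $w(\Pi)\ge\kappa$, while its successor has $w<\kappa$. The successor has $w\ge w(\Pi)-|\Pi|/3$. Hence $k:=w(\Pi)-\kappa$ satisfies $0\le k<|\Pi|/3$. Since $|\Pi|\le\kappa+k$, we get $|\Pi|<3\kappa/2$, and so $|\Pi'|\le\kappa\le2^{q(q-1)}$.

Apply Lemma 3.3, and then take $d-\dim\Pi$ pyramids. The result has dimension $d$, exactly $\kappa$ vertices, and at most $d+(r+m)+8q+9=d+r+13q+14$ facets. □

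**Corollary 3.5.**

(1) *The least number of facets of a 0/1 polytope with exactly $\kappa$ vertices, in any dimension, is $3\log_3\kappa+O(\sqrt{\log\kappa})$.*

(2) *Let $d\to\infty$, with $\kappa\le2^d$ and $(\log\kappa)/d\to\theta\in(0,1]$. Then $g(d,\kappa)/d\to\psi(\theta)$, where $\psi$ is the piecewise linear function whose graph joins the points*

$$\left(\frac{\log h}{h-1},\ \frac{h}{h-1}\right),\qquad h=2,3,4,\dots$$

*Proof.* The lower bound in (1) is Theorem 2.4(2). For the upper bound, let $\kappa\ge5$ and $d:=2\lceil\log_3\kappa\rceil$. Then $d+1\le\kappa\le2^d$ and $r(d,\kappa)\le d/2$, so Theorem 3.4 applies.

For (2), on the range $d/h\le r\le d/(h-1)$ we have

$$\log M(d,r)=(hr-d)\log h+\bigl(d-(h-1)r\bigr)\log(h+1).$$

Thus $\log M(d,r)/d$ is an increasing piecewise linear function of $r/d$, equal to $(\log h)/(h-1)$ at $r/d=1/(h-1)$. Invert it and apply Theorem 3.4. □

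## 4. The Cost of Exactness

Let $n=\lceil\log\kappa\rceil$. Let $\mu(\kappa)$ be the least number of cropping inequalities that cut $H_n$ down to an integral polytope with exactly $\kappa$ vertices. The cropped faces may overlap in any way.

PROCEDURE 1, with $q=\lceil\sqrt n\,\rceil+1$, gives $\mu(\kappa)=O(\sqrt n)$. If $\kappa\ge\frac23 2^n$, apply it to $H_n$. Otherwise, first impose $x_{n-1}+x_n\le1$ and apply it to the resulting product $H_{n-2}\times\Delta_2$, with a chain of faces starting at the origin.

For a lower bound, inclusion–exclusion gives $\Omega(\log n)$ for suitable $\kappa$, without using integrality [3]. We show that integrality forces a power of $n$. The reason is that the number of solutions of an integral covering system is unchanged by any reweighting of its columns that preserves the pairwise overlaps of its rows.

In the next two lemmas, $A$ is a 0/1 matrix with columns $a_j$, $j\in J$, such that

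$$P:=\{x\in[0,1]^J:Ax\ge\mathbf 1\}$$

has no fractional vertex. A set $X\subseteq J$ is a *cover* if its incidence vector lies in $P$. If $X$ is not a cover, put $I(X):=\{j:X\cup\{j\}\text{ is a cover}\}$.

The first lemma adapts a device from the theory of ideal clutters: pass to a "tangled" minor and apply complementary slackness (see [1]).

**Lemma 4.1.** *Suppose that $A$ has no zero row and $X$ is not a cover. Then there is a linear function $\Lambda$ on matrices such that $\Lambda(a_ja_j^T)$ is $1$ for $j\in I(X)$, and $0$ for all other $j\in J$.*

*Proof.* Put $I:=I(X)$. Let $Y\supseteq X$ be maximal among the non-covers with $I(Y)=I$, and put $E:=J\setminus(Y\cup I)$. For each $j\in E$, the set $Y\cup\{j\}$ is not a cover. By maximality, there is $j'\in E\setminus\{j\}$ such that $Y\cup\{j,j'\}$ is a cover.

Let $A'$ consist of the rows not covered by $Y$, restricted to the columns $I\cup E$. Consider the linear program

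$$\min\Bigl\{\sum_{j\in I}x_j+\tfrac12\sum_{j\in E}x_j\ :\ A'x\ge\mathbf 1,\ x\ge0\Bigr\}.$$

Adding the bounds $x\le\mathbf 1$ does not change its value, and turns its feasible region into a face of $P$. So it has a 0/1 optimal solution. Every 0/1 solution uses an element of $I$ or two elements of $E$, and therefore costs at least $1$. The singletons in $I$ and the pairs $\{j,j'\}$ above cost exactly $1$. Hence every variable is positive in some optimal solution.

Take an optimal dual solution $\lambda$, extended by zeros to the other rows of $A$. By complementary slackness, $\lambda^Ta_j=1$ on $I$ and $\lambda^Ta_j=\frac12$ on $E$. Also $\lambda^Ta_j=0$ on $Y$. Therefore $2(\lambda^Ta_j)^2-\lambda^Ta_j$ is the indicator of $I$. This expression is linear in $a_ja_j^T$, whose diagonal is $a_j$. □

For $w\in\mathbb R_+^J$, form a random set $X$ by including each $j$ independently with probability $1-2^{-w_j}$. Let $C(w)$ be the probability that $X$ is a cover. The number of covers is $2^{|J|}C(\mathbf 1)$.

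**Lemma 4.2.** *If $w,w'\in\mathbb R^J_+$ satisfy $\sum_jw_ja_ja_j^T=\sum_jw'_ja_ja_j^T$, then $C(w)=C(w')$.*

*Proof.* If $A$ has no rows or has a zero row, then $C$ is constant. Otherwise, conditioning on whether $j\in X$ gives

$$\frac{\partial C}{\partial w_j}=(\ln2)\,\Pr\bigl(X\text{ is not a cover and }j\in I(X)\bigr).$$

Put $\delta:=w'-w$. For every non-cover $X$, Lemma 4.1 gives

$$\sum_{j\in I(X)}\delta_j=\Lambda\Bigl(\sum_j\delta_ja_ja_j^T\Bigr)=0.$$

So the derivative of $C$ along the segment from $w$ to $w'$ vanishes. □

**Theorem 4.3.** *For $t\ge1$, the integral polytopes obtained from $H_n$ by $t$ cropping inequalities, repetitions allowed, have at most*

$$3^{t^3}(2n+1)^{t(t+1)/2}$$

*different numbers of vertices. Consequently, for large $n$, we have $\mu(\kappa)>0.8\,n^{1/3}$ for all but at most $2^{0.82n}$ of the $2^{n-1}$ integers $\kappa$ in $(2^{n-1},2^n]$.*

*Proof.* Record the inequalities as the rows of a matrix with columns $a_1,\dots,a_n\in\{0,\pm1\}^t$. An entry $+1$ stands for a term $x_j$, and an entry $-1$ for a term $1-x_j$. For each pair of rows that have opposite signs in some column, mark one such column. Let $W$ be the set of marked columns and $J$ the rest, so that $|W|\le\binom t2$.

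Fix $\omega\in\{0,1\}^W$. Let $F(\omega)$ be the set of rows in which no term equals $1$ as a result of setting $x_W=\omega$. The other inequalities hold automatically on this face of the cube. No two rows of $F(\omega)$ have opposite signs anywhere, since otherwise their marked column would satisfy one of them.

After complementing some variables in $J$, the face $x_W=\omega$ of our polytope is therefore given by a 0/1 covering system with no fractional vertex. Let $C_\omega$ be its function from Lemma 4.2. The number of vertices of our polytope is

$$\kappa=2^{|J|}\sum_\omega C_\omega(\mathbf 1).$$

Put $G:=\sum_{j\in J}a_ja_j^T$. By Carathéodory's theorem for cones, $G=\sum_{j\in J}w_ja_ja_j^T$ for some $w\ge0$ whose support $J'$ indexes linearly independent matrices $a_ja_j^T$. Thus $|J'|\le\binom{t+1}2$, and $w$ is determined by $G$ and the columns in $J'$.

The restriction of $a_j$ to $F(\omega)$ is, up to an overall sign, the $j$th column of the covering system for $\omega$. Passing to principal submatrices, we see that $\mathbf 1$ and $w$ satisfy the hypothesis of Lemma 4.2 for every $\omega$ simultaneously. So

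$$\kappa=2^{n-|W|}\sum_\omega C_\omega(w).$$

Columns of weight zero play no part in $C_\omega(w)$. Hence, for given $n$, the number $\kappa$ is determined by the list of columns in $W$, the list of columns in $J'$, and $G$.

Both lists consist of nonzero columns. Padding them with zero columns to lengths $\binom t2$ and $\binom{t+1}2$ gives $t^2$ columns in all, for which there are at most $3^{t^3}$ choices. The symmetric matrix $G$ has integer entries in $[-n,n]$. This proves the first assertion.

For $t=\lfloor0.8\,n^{1/3}\rfloor$, the logarithm of the bound is at most $0.812\,n+O(n^{2/3}\log n)$. The only further value with $\mu(\kappa)\le t$ is $\kappa=2^n$, so the second assertion follows. □

**Remark.** Two questions about the lower-order term remain open here. We have not determined where $\mu(\kappa)$ typically lies between $n^{1/3}$ and $n^{1/2}$. Also, Theorem 4.3 concerns cropping inequalities only, so it does not show that the error term of Theorem 3.4 must be a power of $\log\kappa$ when arbitrary inequalities are allowed. The lexicographic descriptions of [6, 9] do consist of cropping inequalities. For the effect of the encoding on formulations of particular disjunctions, see [13].
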